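\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\def\pspace{\mbox{\textsc{PSpace}}}
\def\pclass{\mbox{\textsc{P}}}
\def\Z{\mathbb{Z}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large{\bf Opinion evolution with unreciprocated relationships: which patterns of asymmetry make the Majority Rule hard}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Individuals who simultaneously adopt the majority opinion of their neighbors, reversing the opinions of those they distrust, quickly reach period one or two if all relationships are reciprocal. In a general directed network, predicting their opinions is \pspace-complete. This paper locates the boundary between the two behaviors in terms of the undirected graph $H$ formed by the one-way arcs of an otherwise reciprocal signed network. If $H$ is a forest, of any size, period at most two is still reached in polynomial time, and forests are the only patterns that guarantee period at most two. If $H$ is fixed and each of its components has at most one cycle, periods are bounded and the reachability problems are in \pclass. For every other fixed $H$, periods can be exponential and the problems are \pspace-complete. The threshold is therefore exactly five one-way arcs. When an individual may also trust someone who distrusts them, the threshold is exactly two asymmetric pairs, and exactly three for networks whose degrees are bounded by a sufficiently large constant. In unsigned networks, eight one-way arcs suffice for \pspace-completeness, and twelve suffice in bounded degree. The upper bounds hold for every local threshold-based dynamics.
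\end{abstract}

\section{Introduction}

In threshold models of opinion formation, an individual chooses between two opinions by counting the neighbors that support each of them \cite{Granovetter1978}. When all individuals revise their choices simultaneously, the outcome depends on whether influence is mutual. If it is, every evolution ends in an equilibrium or alternates between two configurations \cite{GO1981,PS1983}, and for small integer weights this happens after polynomially many steps \cite{GFP1985}. Results of this kind are proved in \cite{Chatterjee2020} for the underpopulation rule, and in \cite{DiIanni2022} for the wider family of local threshold-based dynamics; undirected signed networks are further studied in \cite{GMRS2023}. In directed networks, instead, deciding whether the Majority Rule converges is \pspace-complete \cite{CLPT2020}. Di Ianni \cite{DiIanni2022} draws the resulting picture for networks of friends and foes: three natural reachability problems are in \pclass\ for undirected signed graphs, and \pspace-complete for directed graphs, even unsigned ones.

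These results describe two extremes. The polynomial bounds use the symmetry of every relationship, while the reduction in \cite{CLPT2020} uses a directed circuit, so that its number of one-way arcs grows with the simulated computation. A real network may well be reciprocal up to some exceptions. The question addressed here is which exceptions are harmless.

Some other departures from the symmetric setting are understood. Completely antisymmetric networks have period four \cite{Goles1986}. There are convergence criteria for asymmetric networks in which the weight that a node gives to itself compensates for the asymmetry \cite{XHK1996}. Keeping the symmetry and changing the update schedule leads to \pspace-completeness \cite{GMST2016,RT2021}. The closest work is that of Haslegrave and Cannings \cite{HC2017}, who let a single node of an undirected unsigned network follow a different rule. They show that only finitely many periods occur if this node follows a minority-type rule, and that any period can occur if its rule is arbitrary. None of these works classifies the patterns of unreciprocated arcs.

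\subsection*{Paper contributions}

A pair of nodes of a signed graph $G=(V,A,\lambda)$ can be \emph{asymmetric} in two ways. It may be joined by a single \emph{one-way arc}, or it may be a \emph{friend--foe pair}, joined by two opposite arcs of different signs. The \emph{asymmetry multigraph} $H(G)$ has one undirected edge for each one-way arc and two parallel edges for each friend--foe pair. It has no isolated nodes, and two parallel edges count as a cycle. The first result says exactly how far the period-two theorem extends.

\begin{theorem}\label{thm:forest}
Let $H(G)$ be a forest whose trees have at most $c\geq 1$ nodes each. Under any local threshold-based dynamics, every evolution of $G$ has period at most $2$ and meets at most $c(4|A|+2|V|)+2$ configurations.

Conversely, let $H$ be a multigraph with a cycle, with multiplicities at most $2$ and without isolated nodes. Then some signed graph $G$ with $H(G)=H$ has an evolution of period at least $3$ under the Majority Rule.
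\end{theorem}

Call a class of signed graphs \emph{tractable} if, under any local threshold-based dynamics, every evolution of a graph in the class meets $O(|A|+|V|)$ configurations. The problems {\sc Reachability}, {\sc ReachTarget} and {\sc ReachEquilibrium} of \cite{DiIanni2022} are then solved in polynomial time by simulation. Call the class \emph{hard} if, under the Majority Rule, the three problems are \pspace-complete on it, and infinitely many of its graphs have evolutions of period $2^{\Omega(|V|)}$. The main result is a dichotomy for all patterns of one-way arcs. Here and in Theorem~\ref{thm:pairs}, directions and signs are part of the input.

\begin{theorem}\label{thm:oneway}
Let $H$ be a fixed simple graph without isolated nodes, and consider the class of signed graphs $G$ with $H(G)\cong H$.
\begin{enumerate}
\item If every component of $H$ has at most one cycle, the class is tractable and all periods are at most $2^{|V(H)|+1}$.
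\item Otherwise the class is hard.
\end{enumerate}
In particular, signed graphs without friend--foe pairs are tractable with at most four one-way arcs, and hard with five.
\end{theorem}

There is a second dichotomy when both kinds of asymmetry are allowed. Let $\bar H(G)$ be the simple graph whose edges are the asymmetric pairs.

\begin{theorem}\label{thm:pairs}
Let $H$ be a fixed simple graph without isolated nodes. The class of signed graphs $G$ with $\bar H(G)\cong H$ is tractable if $H$ is a matching, and hard otherwise. In particular, one asymmetric pair is tractable and two are hard.
\end{theorem}

The graphs built for these two theorems have a node adjacent to a constant fraction of the network. Forbidding large degrees moves the threshold by exactly one pair.

\begin{theorem}\label{thm:degree}
For every fixed $\Delta$, the signed graphs of maximum degree at most $\Delta$ with at most two asymmetric pairs form a tractable class. There is a constant $\Delta_0$ such that those of maximum degree at most $\Delta_0$ with three asymmetric pairs form a hard class.
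\end{theorem}

Finally, distrust is not needed for hardness. The next theorem strengthens the hardness results of \cite{CLPT2020,DiIanni2022} for a given initial configuration, from arbitrarily many one-way arcs to a constant number.

\begin{theorem}\label{thm:unsigned}
The unsigned graphs with eight one-way arcs form a hard class. So do the unsigned graphs with twelve one-way arcs and maximum degree at most a suitable constant.
\end{theorem}

Two cases are not settled here. The exact threshold for unsigned graphs is only shown to lie between five and eight. Also, the hardness results do not cover every prescribed mixture of one-way arcs and friend--foe pairs.

The reason for counting cycles is an inequality proved in Section~\ref{sec:upper}, which refines the energy argument of \cite{GFP1985}. Every deviation of a node from period two costs one unit of energy, and an edge of $H(G)$ supplies at most one unit for each deviation of its less active endpoint. A tree thus runs at a loss, and a component with one cycle can pay only for itself. Section~\ref{sec:clocks} shows that the surplus of a component with two cycles can push a boundary between opinions around an arbitrarily long reciprocal ring. It also shows how, starting from three friend--foe pairs, rings can drive longer and slower rings without any node of large degree. In Section~\ref{sec:hardness} the moving boundary is made to evaluate a reversible circuit, with no further asymmetry.

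Moving boundaries in driven chains appear in \cite{HC2017} and in mechanical counters \cite{Paulsen2024}. Reversible computation is an established source of \pspace-hardness \cite{DHHL2022,Eppstein2021}. The ideas of removing negations by doubling the nodes and of ending a computation by an alarm are taken from \cite{CLPT2020}.

\section{Preliminary definitions and notations}\label{sec:prelim}

A \emph{signed graph} $G=(V,A,\lambda)$ is a directed graph, without loops or repeated arcs, with signs $\lambda:A\to\{-1,1\}$. It is \emph{unsigned} if all signs are $1$. Put $w(u,v)=\lambda(u,v)$ for $(u,v)\in A$, and $w(u,v)=0$ otherwise. The multiplicity of $\{u,v\}$ in $H(G)$ is then
\[ \mu(u,v)=|w(u,v)-w(v,u)|. \]
An \emph{edge of $G$} is a pair of opposite arcs with the same sign. The degree of a node is the number of nodes joined to it by an arc in either direction.

A \emph{configuration} is a map $\omega:V\to\{-1,1\}$. A dynamics produces from $\omega_0$ an \emph{evolution} $\omega_0,\omega_1,\ldots$, whose \emph{period} is the length of the cycle that it eventually enters. Under the (deterministic) \emph{Majority Rule}, $\omega_{t+1}(v)$ is the sign of $\sum_u w(u,v)\omega_t(u)$, and $\omega_{t+1}(v)=\omega_t(v)$ if this sum is zero.

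A \emph{local threshold-based dynamics} \cite{DiIanni2022} is given by two integer functions $\theta^+$ and $\theta^-$, assumed computable in polynomial time whenever algorithms are discussed. Let $v$ have in-degree $k$, and let $P_t(v)$ be the number of nodes $u$ with $w(u,v)\omega_t(u)=1$. Then $\omega_{t+1}(v)=1$ if and only if $P_t(v)\geq\theta$, where $\theta=\theta^+(k)$ if $\omega_t(v)=1$ and $\theta=\theta^-(k)$ otherwise. It may be assumed that $0\leq\theta^\pm(k)\leq k+1$. The Majority Rule is one of these dynamics.

Given $G$ and $\omega_0$, {\sc Reachability} asks whether the evolution meets a given configuration, {\sc ReachTarget} whether it meets a configuration in which all nodes of a given set agree, and {\sc ReachEquilibrium} whether it meets a fixed point. All three are in \pspace, since it is enough to simulate $2^{|V|}$ steps.

\section{Local threshold-based dynamics in nearly reciprocal graphs: length of the evolution}\label{sec:upper}

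Fix a signed graph, a local threshold-based dynamics and an evolution, and put $C=4|A|+2|V|$. Node $v$ \emph{flips} at time $t\geq1$ if $\omega_{t+1}(v)\neq\omega_{t-1}(v)$. For an arbitrary horizon $M$, let $f(v)$ be the number of flips of $v$ at times $1,\ldots,M$.

\begin{lemma}\label{lem:flips}
Let $U\subseteq V$, and let $d_U(v)$ be the number of in-neighbors of $v$ outside $U$. Then
\[ \sum_{v\in U}f(v)\ \leq\ \sum_{\{u,v\}\subseteq U}\mu(u,v)\min\{f(u),f(v)\}+\sum_{v\in U}d_U(v)f(v)+C. \]
\end{lemma}
\begin{proof}
Let $v$ have in-degree $k$. The odd integer $2P_t(v)-2\theta+1$ has sign $\omega_{t+1}(v)$, and it equals
\[ \sum_u w(u,v)\omega_t(u)+a_v\omega_t(v)+b_v, \]
where $a_v=\theta^-(k)-\theta^+(k)$ and $b_v=k+1-\theta^+(k)-\theta^-(k)$. Since $b_v\pm a_v=k+1-2\theta^\pm(k)$, it holds that $|a_v|+|b_v|\leq k+1$. Define
\[ \delta_t(v)=\tfrac12\big(\omega_{t+1}(v)-\omega_{t-1}(v)\big),\qquad [u,v]=\sum_{t=1}^M\omega_t(u)\delta_t(v). \]
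Clearly $|[u,v]|\leq f(v)$. By telescoping, $|\sum_{t=1}^M\delta_t(v)|\leq2$. Moreover $[u,v]+[v,u]=Q_M-Q_0$, where $Q_t=\frac12(\omega_t(u)\omega_{t+1}(v)+\omega_t(v)\omega_{t+1}(u))$. Hence $|[u,v]+[v,u]|\leq2$, and in particular $|[v,v]|\leq1$.

If $v$ flips at $t$ then $\delta_t(v)=\omega_{t+1}(v)$, and otherwise $\delta_t(v)=0$. Multiplying the odd integer above by $\delta_t(v)$ and summing over $t$ therefore gives
\[ f(v)\leq\sum_u w(u,v)[u,v]+2(k+1). \]
Add these inequalities over $v\in U$. The last terms total at most $2|A|+2|V|$. An arc entering $v$ from outside $U$ contributes at most $f(v)$. A pair $\{u,v\}\subseteq U$, named so that $f(v)\leq f(u)$, contributes
\[ \big(w(u,v)-w(v,u)\big)[u,v]+w(v,u)\big([u,v]+[v,u]\big)\leq\mu(u,v)f(v)+2|w(v,u)|. \]
The terms $2|w(v,u)|$ total at most $2|A|$, and the assertion follows.
\end{proof}

\begin{lemma}\label{lem:bounds}
The following bounds hold for every evolution.
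\begin{enumerate}
\item[(a)] If $H(G)$ is a forest whose trees have at most $c\geq1$ nodes, the period is at most $2$ and at most $cC+2$ configurations are met.
\item[(b)] If $H(G)$ has $k$ nodes and each of its components has at most one cycle, the period is at most $2^{k+1}$ and at most $2^k(C+2)$ configurations are met.
\item[(c)] If all asymmetric pairs contain a node $z$ of degree $d$, at most $2^{d+1}(C+2)$ configurations are met.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the nodes outside a set $S$ flip at most $B$ times in total, for every horizon. The restriction of $\omega_{t+1}$ to $V\setminus S$ can be new only if it differs from that of $\omega_{t-1}$. So it takes at most $B+2$ values, and it eventually has period at most $2$. Hence the evolution meets at most $2^{|S|}(B+2)$ configurations and has period at most $2^{|S|+1}$.

(a) Regard the nodes outside $H(G)$ as one-node trees, and root every tree at a node maximizing $f$. Apply Lemma~\ref{lem:flips} with $U=V$, and charge each edge to its endpoint farther from the root. This shows that the sum of $f$ over the roots is at most $C$. Thus one can take $S=\emptyset$ and $B=cC$.

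(b) The edges of $H(G)$ can be assigned injectively to endpoints: go around each cycle, and away from the cycle or from a root elsewhere. With $S=V(H(G))$, Lemma~\ref{lem:flips} for $U=V$ gives $\sum_{v\notin S}f(v)\leq C$.

(c) Take $U=V\setminus\{z\}$. The first sum on the right in Lemma~\ref{lem:flips} vanishes, and the second is the sum of $f$ over the out-neighbors of $z$. So one can take $B=C$, with $S$ consisting of $z$ and its out-neighbors.
\end{proof}

Part (c) is a quantitative form, for signed graphs, of \cite[Theorem 1]{HC2017}.

Lemma~\ref{lem:bounds} proves all the upper bounds of Theorems~\ref{thm:forest}--\ref{thm:degree}. Indeed, a simple graph with at most four edges has at most one cycle in each component, and so has $H(G)$ when $\bar H(G)$ is a matching. Two asymmetric pairs are either disjoint, so that (b) applies, or share a node, so that (c) applies.

\section{Clocks driven by a few asymmetric pairs}\label{sec:clocks}

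\subsection{Timed networks}

The constructions are easier to describe in a model with biases and with nodes that work only at every other step. A \emph{timed network} has weights $w(u,v)\in\{-1,0,1\}$, with $w(v,v)=0$; its arcs, edges and asymmetric pairs are defined as before. Each node $v$ has an integer \emph{bias} $\beta_v(t)$, depending only on the parity of $t$. It also has a set of \emph{working times}, consisting of all integers, of the even ones, or of the odd ones.

A \emph{run} assigns to each node values $x_v(t)$, $t\in\Z$, equal to $\pm1$ at its working times and to $0$ at the other times, subject to one condition. Whenever $t+1$ is a working time of $v$, the \emph{field}
\[ \varphi_v(t)=\beta_v(t)+\sum_u w(u,v)x_u(t) \]
must be odd and have sign $x_v(t+1)$. A node is \emph{on} when its value is $1$.

A \emph{cherry} attached to a node $v$ of a signed graph consists of a new node, its center, joined by positive edges to $v$ and to two new leaves. Under the Majority Rule the center always copies the leaves if they agree, whatever $v$ does. If the three nodes start with the same opinion, they keep it. If the center starts opposite to both leaves, all three alternate. These are called \emph{constant} and \emph{alternating} cherries.

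\begin{lemma}\label{lem:realize}
By attaching cherries, a timed network with a run $x$ can be turned into a signed graph with an evolution under the Majority Rule such that, for $t\geq0$, $\omega_t(v)=x_v(t)$ at the working times of $v$ and $\omega_t(v)=-1$ at the other times. A node $v$ of in-degree $k$ receives $O(1+k+\max_t|\beta_v(t)|)$ cherries. The graph and $\omega_0$ are computed directly from the network and from $x(0)$.
\end{lemma}
\begin{proof}
Let $y_u(t)$ be $x_u(t)$ with $0$ replaced by $-1$. If $t+1$ is a working time of $v$, let $\beta'_v(t)$ be $\beta_v(t)$ plus the sum of $w(u,v)$ over the nodes $u$ not working at $t$. Otherwise let $\beta'_v(t)=-k-1$. In both cases $\beta'_v(t)+\sum_u w(u,v)y_u(t)$ is odd and has sign $y_v(t+1)$. In particular $\beta'_v(t)\equiv k+1\pmod2$ for all $t$, so $\beta'_v(t)=\alpha+\alpha'(-1)^t$ for some integers $\alpha,\alpha'$. Attach to $v$ $|\alpha|$ constant cherries and $|\alpha'|$ alternating cherries, initialized so that their centers sum to $\beta'_v(t)$.
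\end{proof}

For a positive even $T$, define the square waves
\[ s_T(t)=(-1)^{\lfloor t/T\rfloor},\qquad h_T(t)=\begin{cases}s_T(t)&\mbox{if $t$ is even,}\\0&\mbox{if $t$ is odd.}\end{cases} \]
Both change sign under $t\mapsto t+T$, and $s_T(t)=h_T(t)+h_T(t-1)$.

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Only the converse remains. Take a shortest cycle of $H$; no other edge of $H$ joins two of its nodes. If it has length $2$, with nodes $u$ and $v$, put $w(u,v)=1$, $w(v,u)=-1$, $x_u(t)=s_2(t)$ and $x_v(t)=s_2(t-1)$. Otherwise orient it cyclically with positive arcs, and let a single opinion $1$ circulate. Realize the other edges of $H$ by arbitrary weights with the right multiplicities. Keep the other nodes constantly on by biases equal to their in-degrees plus one, and use the biases of the nodes on the cycle to cancel their influence. This is a run of period at least $3$, and Lemma~\ref{lem:realize} applies.
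\end{proof}

\subsection{Drives and rings}

A \emph{literal} is a node $v$ or its formal negative $-v$. Values, fields and weights extend to literals by multiplying signs. Replacing a node by its negative, that is, negating its values, its bias and its incident weights, turns a run into a run and preserves $\mu$. This operation is called \emph{switching}. Congruences between times are always modulo $2$.

A \emph{drive} of even size $N\geq2$ and even half-period $T$ consists of literals $p_n$ and integers $\tau_n$, for $n\in\Z$, such that
\begin{itemize}
\item $p_{n+N}=-p_n$ and $\tau_{n+N}=\tau_n+T$;
\item $\tau_{n+1}-\tau_n$ is positive and odd;
\item $x_{p_n}(t)=h_T(t-\tau_n)$ for all $t\equiv\tau_n$.
\end{itemize}
A \emph{clock of length $L$}, where $L$ is a multiple of $6$, is a timed network with zero biases, together with a periodic run and a drive $(r_n,t_n)$ of size $L$ satisfying the following conditions.
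\begin{itemize}
\item The nodes underlying $r_0,\ldots,r_{L-1}$ are distinct and belong to no asymmetric pair. Moreover, $r_n$ and $r_{n'}$ are adjacent only if $n-n'\equiv\pm1\pmod L$.
\item The literal $r_n$ works only at the times $t\equiv t_n$, and the fields that determine its values have absolute value at most $3$.
\end{itemize}

Clocks will be obtained by attaching rings to drives. Fix a drive $(p_n,\tau_n)$ of size $N$ and half-period $T$, and an odd $m\geq3$. Choose integers $\sigma_n$ with
\begin{equation}\label{eq:sigma}
\sigma_n\equiv\tau_n+1,\qquad\tau_n<\sigma_n\leq\tau_{n+1},\qquad\sigma_{n+mN}=\sigma_n+mT.
\end{equation}
A \emph{ring of multiplicity $m$} over the drive consists of new nodes $r_0,\ldots,r_{mN-1}$ with zero biases, the indices being extended by $r_{n+mN}=-r_n$. For every $n$, the literal $r_n$ is joined by positive edges to $r_{n+1}$ and to $p_n$. It works at the times $t\equiv\sigma_n$, and its intended values are
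\[ x_{r_n}(t)=h_{mT}(t-\sigma_n). \]
The ring is \emph{plain} if $\sigma_n=\tau_n+1$ for all $n$.

\begin{lemma}\label{lem:ring}
With the intended values, the following hold for every $n\in\Z$.
\begin{enumerate}
\item[(a)] For $t\equiv\tau_n$, the sum $\Phi_n(t)=x_{r_{n-1}}(t)+x_{r_{n+1}}(t)+x_{p_n}(t)$ is odd and has sign $h_{mT}(t-\tau_n)$. Its first two terms cancel if $\sigma_{n-1}\leq t<\sigma_{n+1}$.
\item[(b)] For $t\equiv\sigma_n$, the total contribution of $r_n,r_{n+N},\ldots,r_{n+(m-1)N}$ to the field of $p_n$ is $\pm1$. It is $-1$ if $\sigma_{n-N}\leq t<\sigma_n$, and $1$ if $\sigma_n\leq t<\sigma_{n+N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (\ref{eq:sigma}) and $N\geq2$,
\[ \tau_n-T<\sigma_{n-1}\leq\tau_n<\sigma_{n+1}\leq\tau_n+T. \]
For $\sigma_{n-1}\leq t<\sigma_{n+1}$ the first two terms are therefore $1$ and $-1$. Since $\Phi_n$ changes sign under $t\mapsto t+mT$, it remains to prove $\Phi_n(t)>0$ for $\tau_n\leq t<\tau_n+mT$. If $t<\sigma_{n+1}$, the first two terms cancel, and the third is $1$ because $t-\tau_n<T$. If $\sigma_{n+1}\leq t<\sigma_{n-1}+mT$, the first two terms are both $1$. If $t\geq\sigma_{n-1}+mT$, they cancel again. In this last case $(m-1)T<t-\tau_n<mT$, so the third term is $(-1)^{m-1}=1$.

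(b) The contribution is $\sum_{q=0}^{m-1}(-1)^qx_{r_{n+qN}}(t)$. For $\sigma_n\leq t<\sigma_{n+N}$, the literal $r_n$ has value $1$ and the other $m-1$ have value $-1$. As $m$ is odd, the sum is $1$. The remaining claims follow by applying this to all indices congruent to $n$ modulo $N$, since $p_{n+N}=-p_n$.
\end{proof}

By (a), the nodes of a plain ring satisfy the condition for a run. By (b), the nodes of a plain ring attached to $p_n$ feed back to it the signal $h_T(t-\tau_n-1)$. What remains to be found is a small network that keeps oscillating in spite of this feedback.

\subsection{Clocks with a prescribed asymmetry multigraph}

Call a simple graph \emph{minimally dense} if it has more edges than nodes, and no proper induced subgraph has this property.

\begin{lemma}\label{lem:clock}
Let $S$ be a minimally dense graph, or a path of two double edges. For every $J\geq1$ there is a clock of length $L=2\cdot3^J$, with $O(L)$ nodes and arcs, whose asymmetry multigraph is $S$.
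\end{lemma}
\begin{proof}
Call \emph{generator} a network with zero biases whose nodes work at all times, together with periodic values and a node $z$, such that $x_z(t)=s_T(t-\tau)$ for some $\tau$ and some even $T$, and such that the values form a run once the term $x_z(t-1)$ is added to the field of $z$. A generator has a drive of size $2$:
\[ p_{2q}=p_{2q+1}=(-1)^qz,\qquad\tau_{2q}=\tau+qT,\qquad\tau_{2q+1}=\tau+qT+1. \]
Attach to it a plain ring of multiplicity $3^J$. The ring contributes
\[ h_T(t-\tau-1)+h_T(t-\tau-2)=x_z(t-1) \]
to the field of $z$. Hence the result is a run, and the ring makes it a clock. It thus suffices to find a generator with asymmetry multigraph $S$. Below, $x_l$ stands for $x_{v_l}$.

\emph{Two double edges.} On a path $v_1,v_2,\ldots$ put
\begin{equation}\label{eq:path}
w(v_l,v_{l+1})=1,\qquad w(v_{l+1},v_l)=-1,\qquad x_l(t)=s_2(t-l).
\end{equation}
Each neighbor of $v_l$ contributes exactly $x_l(t+1)$ to its field. An inner node has two such contributions, so it tolerates any additional term $\pm1$. The path with three nodes is therefore a generator, with $z=v_2$.

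\emph{Structure of minimally dense graphs.} Let $S$ be minimally dense, with $k\geq4$ nodes, $e\geq k+1$ edges and minimum degree $\delta$. Minimality implies that $S$ is connected and that $e-\delta\leq k-1$, so $\delta\geq2$. If $\delta\geq3$, then $e\geq\delta k/2$ gives $3(k-2)/2\leq k-1$, and so $S=K_4$.

If $\delta=2$, then $e=k+1$. In this case $S$ consists either of two cycles joined by a path, possibly of length zero, or of three internally disjoint paths between two nodes. Either way, $S$ is a path $v_1,\ldots,v_k$ with two more edges $v_1v_i$ and $v_jv_k$, where
\[ 3\leq i\leq k-1,\qquad 2\leq j\leq k-2. \]
In the first case, take $v_1,\ldots,v_i$ and $v_j,\ldots,v_k$ to be the two cycles. In the second case, two of the three paths have inner nodes. Traverse the inner nodes of one of these, then the remaining third path from $v_j$ to $v_i$, and then the inner nodes of the other.

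The following observation will be used, where $s=s_T$:
\begin{equation}\label{eq:maj}
s(t)+s(t+d)+s(t-2)\ \mbox{ has sign }s(t)\qquad\mbox{for }0\leq d\leq T-2.
\end{equation}
Indeed, for $t\in\{0,1\}$ the first two terms are $1$, and for $2\leq t<T$ the first and the last are $1$.

\emph{The case $\delta=2$.} Choose $c\in\{1,2\}$ so that $T=k-c+1$ is even, and let $z=v_c$. Give weight $1$ to the arcs $(v_l,v_{l+1})$ and $(v_j,v_k)$, and weight $-1$ to the arc $(v_i,v_1)$. Then add $-1$ to both $w(v_c,v_k)$ and $w(v_k,v_c)$. This last step creates a negative edge between two nodes that are not adjacent in $S$, unless $c=j=2$. In that case it replaces the one-way arc $(v_2,v_k)$ by the one-way arc $(v_k,v_2)$. So the asymmetry multigraph is always $S$.

Put $x_l(t)=s(t-l)$ for $l\geq c$ and, if $c=2$, put $x_1(t)=-s(t-1-i)$. Every node other than $v_c$ and $v_k$ has a single in-neighbor, and follows it correctly. With $t'=t+1-k$, the field of $v_k$ is
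\[ x_{k-1}(t)+x_j(t)-x_c(t)=s(t')+s(t'+k-1-j)+s(t'-2). \]
The field of $v_c$ is the sum of $-x_k(t)$, of $-x_i(t)$ if $c=1$ or $x_1(t)$ if $c=2$, and of the additional term $x_c(t-1)$. With $t''=t+1-c$, it equals
\[ s(t'')+s(t''+T-i)+s(t''-2). \]
Both $k-1-j$ and $T-i$ lie between $0$ and $T-2$. By (\ref{eq:maj}), the two fields have signs $s(t')=x_k(t+1)$ and $s(t'')=x_c(t+1)$, as required.

\emph{The case $S=K_4$.} Take the previous generator with $k=4$, $i=3$ and $j=2$, and delete the arc $(v_1,v_4)$. All six pairs are now one-way arcs. Attach a new leaf to $v_4$ by a positive edge, with values $x_4(t-1)=-x_1(t)$. The leaf supplies exactly the deleted term.
\end{proof}

\subsection{Clocks of bounded degree}

In the previous clocks $z$ is adjacent to the whole ring. To avoid this, two rings will share some of their nodes. A shared node receives twice the usual field, which enables it to carry the feedback of a further ring.

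\begin{lemma}\label{lem:gear}
For every $J\geq1$ there is a clock of length $L=10\cdot3^J$, with $O(L)$ nodes and maximum degree at most $32$, whose asymmetry multigraph is a path of three double edges.
\end{lemma}
\begin{proof}
A \emph{double drive} is a pair of drives $(p^1_n,\tau^1_n)$ and $(p^2_n,\tau^2_n)$, on disjoint sets of nodes and with the same $N$ and $T$, such that
\[ \tau^1_n\equiv\tau^2_n,\qquad\tau^1_n\leq\tau^2_n<\tau^1_{n+1}. \]
Start from the path (\ref{eq:path}) with four nodes. It has a double drive with $N=T=2$, given by $p^i_n=s_2(n-i-1)\,v_{i+1}$ and $\tau^i_n=n$.

The construction has $J$ levels. At each level, attach a ring $(r^i_n)$ of multiplicity $15$ over each of the two current drives. At the last level the rings are plain. At every other level, identify $r^1_n$ and $r^2_n$ into one \emph{shared} literal $r_n$ whenever $n$ is $0$ or $2$ modulo $5$. Put $\sigma^1_n=\sigma^2_n=\tau^2_n+1$ for these $n$, and $\sigma^i_n=\tau^i_n+1$ for the others. These times satisfy (\ref{eq:sigma}). No two shared nodes are consecutive, so no edge is repeated. The shared nodes form the double drive for the next level:
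\[ \hat p^1_k=r_{5k},\quad\hat\tau^1_k=\tau^2_{5k}+1,\qquad\hat p^2_k=r_{5k+2},\quad\hat\tau^2_k=\tau^2_{5k+2}+1. \]
It has size $3N$ and half-period $15T$.

It must be checked that the intended values form a run. By Lemma~\ref{lem:ring}(b), each of $v_2$ and $v_3$ receives from the first level a total of $\pm1$ at every time, which it tolerates. Ring nodes that are not shared behave correctly by Lemma~\ref{lem:ring}(a).

Consider a shared literal $r_n=\hat p^i_k$ and a time $t\equiv\tau^1_n$. Its field is
\[ \Phi^1_n(t)+\Phi^2_n(t)+\ell(t), \]
where $\ell(t)=\pm1$ is the contribution of the next level. This is odd, and it should have sign $h_{15T}(t-\tau^2_n)$. Since $n$ ranges over all shared indices and $r_{n+15N}=-r_n$, it is enough to consider $\tau^1_n\leq t<\tau^1_n+15T$.

If $t\geq\tau^2_n$, both $\Phi^1_n(t)$ and $\Phi^2_n(t)$ are positive by Lemma~\ref{lem:ring}(a), so the field is positive. Suppose instead that $\tau^1_n\leq t<\tau^2_n$. In both rings the two neighbors of $r_n$ cancel, while $x_{p^1_n}(t)=1$ and $x_{p^2_n}(t)=-1$. The field is therefore $\ell(t)$. Writing $\hat\sigma$ for the times of the next level, (\ref{eq:sigma}) gives
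\[ \hat\sigma^i_{k-3N}\leq\hat\tau^i_{k-1}=\tau^2_{n-5}+1\leq\tau^1_n\leq t<\hat\tau^i_k<\hat\sigma^i_k. \]
So $\ell(t)=-1$ by Lemma~\ref{lem:ring}(b), as required.

The first ring of the last level makes the network a clock of length $15\cdot2\cdot3^{J-1}$. The sizes of the levels grow geometrically, so there are $O(L)$ nodes. The nodes $v_2$ and $v_3$ have degree $32$, and every other node has degree at most $21$.
\end{proof}

\section{The Majority Rule: hardness of reachability}\label{sec:hardness}

\subsection{Evaluating a reversible circuit with a clock}

A \emph{reversible circuit} is a sequence of gates on a set of Boolean wires, each gate applying a bijection to the values of at most three wires. It is assumed that the circuit starts with a one-wire identity gate on every wire, and ends with another such gate on every wire. These are its \emph{initial} and \emph{final} gates. The permutation computed by a circuit $F$ is also denoted by $F$.

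Two known facts will be used.
\begin{itemize}
\item[(R1)] Every language in \pspace\ is decided in polynomial space by a deterministic Turing machine in which no configuration has two predecessors \cite{Bennett1989,LMT2000}.
\item[(R2)] From Boolean circuits for a permutation $\pi$ and for $\pi^{-1}$, one can construct in polynomial time a reversible circuit, of size linear in their total size, that maps $(y,0)$ to $(\pi(y),0)$, where $0$ denotes auxiliary wires set to zero \cite{Bennett1973}; see also \cite[Lemma 2]{Eppstein2021}.
\end{itemize}
They imply that the following problem, called {\sc Orbit} here, is \pspace-hard: given a reversible circuit $F$, an input $y$ and a wire, does the wire carry $1$ in $F^b(y)$ for some $b\in\Z$? Indeed, for a machine as in (R1) and a given input, the configurations within the space bound form disjoint paths and cycles. Append a direction bit to the configurations. Let $\pi$ move one step in the current direction, reversing the direction instead when no step is possible, and let it fix all invalid encodings. Then $\pi$ and $\pi^{-1}$ have circuits of polynomial size. The orbit of the initial configuration covers one path, whose only halting configuration is the outcome of the computation. Reserve one bit of the encoding to mark accepting halting configurations, and apply (R2).

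\begin{lemma}\label{lem:simulate}
Given an instance $F,y$ of {\sc Orbit} with $g$ gates and a clock of length $L\geq15g$, one can construct in polynomial time a timed network, the values at time $0$ of a periodic run, and a set $Q$ of nodes, with the following properties.
\begin{enumerate}
\item[(a)] Some node of $Q$ is on at some time $t\geq0$ if and only if the instance is positive.
\item[(b)] The run takes at least as many distinct values as the sequence $F^{3b}(y)$, $b\in\Z$.
\item[(c)] The asymmetry multigraph is that of the clock. A node of degree $d$ of the clock is replaced by at most $8$ nodes, with degrees and biases $O(d+1)$. Nodes that are neither among the $r_n$ nor adjacent to them are left unchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
Shift time so that $t_0=0$. Concatenate copies of $F$ indexed by $b\in\Z$, copy $b$ receiving $F^b(y)$. Each gate of this infinite circuit has a \emph{true input}, and has a predecessor and a successor on each of its wires.

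\emph{Slots.} Number the gates of $F$ from $0$ to $g-1$, in order of application. Gate $j$ of copy $b$ owns the four \emph{slots}
\[ n=2bL/3+5j+e,\qquad e=1,2,3,4. \]
The slots of copy $b$ lie strictly between $2bL/3$ and $(2b+1)L/3$. Adding $2L$ to a slot gives the corresponding slot three copies later, and no two slots differ by an odd multiple of $L$. After switching, it can thus be assumed that $r_n$ is a node, rather than the negative of one, for every slot $n$. Two slots name the same node exactly when they are congruent modulo $2L$. Because of the gaps between gates, the nodes named by slots of two consecutive gates on a wire are not adjacent in the clock.

Let $n$ be a slot of a gate, and let $n'$ and $n''$ be slots of one of its predecessors and of one of its successors. No gate is both initial and final, so the three gates lie within two consecutive copies. Consequently,
\begin{equation}\label{eq:window}
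n'<n<n''<n'+L.
\end{equation}
Call slot $n$ \emph{live} during the interval $[t_n,t_{n+L})$. At a working time, the node $r_n$ is on exactly when some slot congruent to $n$ modulo $2L$ is live, and this slot is then unique.

\emph{Options.} Replace each node $r_n$, with $n$ a slot taken modulo $2L$, by one \emph{option} $(n,a)$ for every possible input $a$ of the gate owning $n$. The options inherit the working times of $r_n$. Each edge becomes a complete bipartite graph, of the same sign, between the sets replacing its ends.

The intended values are as follows. At the working times at which a slot $n$ is live, the option $(n,a)$ is on if $a$ is the true input of the gate owning $n$. All other options have value $-1$ at their working times. The remaining nodes keep their values.

If $r_n$ has $o$ options, at its working times their values sum to $x_{r_n}(t)-(o-1)$. At those times, add $(o-1)w(r_n,v)$ to the bias of every neighbor $v$ of $r_n$, or to the biases of the options replacing $v$. Every node now has exactly the field of the node of the clock from which it comes.

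\emph{Conflicts.} Let $\gamma''$ be the successor of a gate $\gamma$ on some wire, and let $n$ and $n''$ be slots of $\gamma$ and $\gamma''$ of opposite parity. The options $(n,a)$ and $(n'',a'')$ \emph{conflict} if the output of $\gamma$ on input $a$ differs from $a''$ on that wire. This relation is invariant under a shift by three copies. Join every conflicting pair by a single negative edge, and subtract $1$ from the biases of both ends. Such an edge adds $-2$ to the field of one end when the other end is on, and adds $0$ otherwise. In particular, fields remain odd. An option has at most $6\cdot2\cdot8$ conflicts, which proves (c).

\emph{The intended values form a run.} Only the options have to be checked. Let $t+1$ be a working time of $r_n$. If $r_n$ is not on at $t+1$, its field in the clock is negative, and conflicts can only decrease it. So all its options correctly take the value $-1$. Otherwise, choose the representative $n$ that is live at $t+1$. The field in the clock is then $1$ or $3$.

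Let $a$ be the true input of the gate owning $n$. Suppose that a conflicting option $(n',a')$ is on at time $t$, where $n'$ is a slot of a predecessor or of a successor, so that $|n'-n|<L$. Then some slot $n^*\equiv n'\pmod{2L}$ is live at $t$. From $t_{n^*}\leq t<t_{n+L}$ and $t_n\leq t+1\leq t_{n^*+L}$ it follows that $|n^*-n|\leq L$. Hence $n^*=n'$, and $a'$ is the true input of the gate owning $n'$. But the true inputs of consecutive gates do not conflict. So the field of $(n,a)$ is unchanged, and this option is correctly on at $t+1$.

Now let $a$ be any other input. It differs from the true input on some wire; let $\gamma'$ be the predecessor on that wire. Since the gate is a bijection, its output on $a$ differs from the true output on some wire; let $\gamma''$ be the successor on that wire. Each of $\gamma'$ and $\gamma''$ has two slots of parity opposite to $n$, and at each of these slots the option for the true input conflicts with $(n,a)$. Match these slots into two pairs $(n',n'')$, with $n'$ owned by $\gamma'$ and $n''$ by $\gamma''$. By (\ref{eq:window}),
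\[ t_{n'}\leq t<t_{n''+L}\qquad\mbox{and}\qquad t_{n''}<t_{n'+L}, \]
so at least one slot of each pair is live at $t$. Thus at least two options conflicting with $(n,a)$ are on at $t$. The field of $(n,a)$ is at most $3-4<0$, as required.

\emph{Conclusion.} The run is periodic because $F$ is a permutation. The slots live at time $0$ belong to copy $-1$, so the values at time $0$ are obtained by running $F$ backwards once from $y$. Let $Q$ consist of the options $(n,1)$ at the slots of the initial gates on the distinguished wire. Then (a) follows by periodicity. At time $t_{2bL+L/3}$ all the slots of copy $3b$ are live, and the options that are on at its initial gates spell out $F^{3b}(y)$. This gives (b).
\end{proof}

\subsection{Turning acceptance into consensus}

\begin{lemma}\label{lem:alarm}
Let $G$ be a signed graph of maximum degree $\Delta$, let $\omega_0$ be a configuration, and let $Q\subseteq V$. In polynomial time one can extend $G$ and $\omega_0$ by new nodes and positive edges, keeping the degrees $O(\Delta+1)$, so that the following holds under the Majority Rule.
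\begin{enumerate}
\item[(a)] If no node of $Q$ ever has opinion $1$ in the evolution of $G$, the old nodes evolve as before. The new nodes are constant, and both opinions occur among them.
\item[(b)] Otherwise all nodes eventually have opinion $1$ forever.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=\Delta+3$, and enumerate the nodes of $G$ as $u_1,u_2,\ldots$. For each $u_l$ add a clique $Z_l$ of $K$ nodes with initial opinion $-1$. Join all its nodes to $u_l$ and to all the nodes of $Z_{l+1}$, if this clique exists. Attach $K$ constant cherries of opinion $1$ to $u_l$.

Put $\rho_l=1$ if $u_l\in Q$, and $\rho_l=2$ otherwise. To a node of $Z_l$ that has $d$ neighbors so far, attach $d-2\rho_l+1\geq0$ constant cherries of opinion $1$. This node then takes opinion $1$ exactly when at least $\rho_l$ of those $d$ neighbors have opinion $1$.

Until a node of $Q$ takes opinion $1$, all cliques stay at $-1$, and their influence on the old nodes is cancelled exactly by the cherries. This proves (a). If $u_l\in Q$ takes opinion $1$, all of $Z_l$ does so at the next step. A clique with opinion $1$ keeps it, since $K-1\geq2$, and passes it to the adjacent cliques. Once all cliques have opinion $1$, the sum seen by every old node is at least $2K-\Delta>0$. This proves (b).
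\end{proof}

\subsection{Proofs of the hardness results}

\begin{proof}[Proof of Theorems~\ref{thm:oneway}, \ref{thm:pairs} and~\ref{thm:degree}]
The upper bounds were proved in Section~\ref{sec:upper}. For hardness, choose a multigraph $S$ as follows.
\begin{itemize}
\item In Theorem~\ref{thm:oneway}, some component of $H$ has more edges than nodes. Let $S$ be a minimally dense induced subgraph of $H$.
\item In Theorem~\ref{thm:pairs}, $H$ has two adjacent edges $v_1v_2$ and $v_2v_3$. Let $S$ be this path with both edges doubled.
\item In Theorem~\ref{thm:degree}, let $S$ be a path of three double edges.
\end{itemize}
Given an instance of {\sc Orbit} with $g$ gates, take a clock with asymmetry multigraph $S$ and length $15g\leq L=O(g)$. Use Lemma~\ref{lem:clock} in the first two cases and Lemma~\ref{lem:gear} in the third; both constructions take polynomial time. Apply Lemma~\ref{lem:simulate} and then Lemma~\ref{lem:realize}. The result is a signed graph with $O(g)$ nodes and asymmetry multigraph $S$, together with a periodic evolution in which the nodes of $S$ change opinion infinitely often. In the third case the degrees are bounded by an absolute constant.

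In the first two cases the pattern has to be completed to $H$. Suppose first that, in Theorem~\ref{thm:pairs}, $v_1v_3$ is an edge of $H$. Add the positive one-way arc $(v_1,v_3)$. Until now $v_3$ had $v_2$ as its only in-neighbor, since it needed no cherries. By (\ref{eq:path}), the sum that it sees becomes $x_2(t)+x_1(t)=x_3(t+1)-x_3(t)$. Ties preserve opinions, so the evolution is unchanged.

Next, add the remaining nodes of $H$, with arbitrary opinions. Realize each remaining edge of $H$ by a positive one-way arc that does not enter $S$. This is possible because all the edges of $H$ between nodes of $S$ have already been realized. The evolution of the old nodes is not affected. Call the resulting graph $G$.

Finally, apply Lemma~\ref{lem:alarm} to $G$ and $Q$; it creates no asymmetric pair. If the instance of {\sc Orbit} is positive, the evolution reaches the all-$1$ configuration, which is an equilibrium. If it is negative, the nodes never all agree and no equilibrium is reached. This reduces {\sc Orbit} to {\sc ReachEquilibrium}, to {\sc Reachability} with the all-$1$ target, and to {\sc ReachTarget} with all nodes as the target set.

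For the periods, apply (R2) to $\pi(y)=y+1 \bmod 2^k$, which gives a circuit with $g=O(k)$ gates, and omit the last step. The graph $G$ has $O(k)$ nodes. Since $3$ is invertible modulo $2^k$, Lemma~\ref{lem:simulate}(b) shows that its evolution has period at least $2^k$.

The threshold of five one-way arcs is attained by $K_4$ minus an edge, and that of two asymmetric pairs by a path with two edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unsigned}]
Take the graph $G$ of the previous proof, before the application of Lemma~\ref{lem:alarm}, with exactly two friend--foe pairs or, in the bounded-degree case, exactly three. Replace each node $v$ by two nodes $(v,1)$ and $(v,-1)$. Replace each arc $(u,v)$ of sign $\lambda$ by the two positive arcs from $(u,\varepsilon)$ to $(v,\lambda\varepsilon)$, for $\varepsilon=\pm1$. Give $(v,\varepsilon)$ the initial opinion $\varepsilon\omega_0(v)$.

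By induction, the sum seen by $(v,\varepsilon)$ at time $t$ is $\varepsilon$ times the sum seen by $v$, and its opinion is $\varepsilon\omega_t(v)$. An edge of $G$, of either sign, becomes two edges, and a friend--foe pair becomes four one-way arcs. The new graph is therefore unsigned and has eight or twelve one-way arcs. It has twice as many nodes as $G$, at most twice the maximum degree, and an evolution with the same period. Applying Lemma~\ref{lem:alarm} to the set $Q\times\{1\}$ adds only positive edges, and completes the reductions as before.
\end{proof}

\end{document}
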